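# Uncovered Regions Have Near-Linearly Many Components Under a Random Ellipsoidal Distance, for Data of Polynomial Spread

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query point is *uncovered* if fewer than $k$ of the $n$ tuples in a dataset lie within distance $\rho$ of it. With $d$ attributes and the Euclidean distance, the uncovered region can have $\Theta(n^{\lceil d/2\rceil})$ connected components, already for $k=1$. We study what happens when the data remain arbitrary but the distance is chosen at random.

Fix $d$ and any dataset of spread $\Delta$. Draw the matrix $M$ of an ellipsoidal distance uniformly from $I\preceq M\preceq 2I$. We prove that the number of components, maximized over all $\rho$, has expectation $O(nk^d\log^d\Delta)$. We also give an algorithm that, with high probability, lists a deepest point of every component for every $\rho$, in expected time $O(n^2k^d\log^{d+2}\Delta)$. Finally, a random radius alone reduces the expected number of vertices on the border of the region to $O(n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$, which is linear in $n$ in three dimensions.

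## KEYWORDS

Data Coverage; Union of Balls; Critical Points; Smoothed Analysis

## 1 INTRODUCTION

A prediction deserves less trust when the training data contain few examples near the query. Asudeh, Shahbazi, Jin and Jagadish [1] formalized this idea for continuous attributes and proposed to annotate a dataset with its uncovered region. Such an annotation is useful only if the region is simple enough to find and to report.

In the plane, they find the region exactly through a Voronoi diagram. In higher dimensions the diagram becomes too large, and they turn to sampling. They regard the worst-case bounds as adversarial, but those bounds reflect real examples. Edelsbrunner and Pach [2] constructed $n$ tuples that leave $\Theta(n^{\lceil d/2\rceil})$ separate uncovered holes.

Such examples can be excluded by assuming that the data are random. For an audit this is unsatisfying, since the data are the object under suspicion. The auditor does, however, control the notion of similarity, which is rarely known exactly. We therefore ask whether a dataset can have a complicated uncovered region for a *typical* choice of distance.

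Such a choice involves only $d(d+1)/2$ random numbers, however large $n$ is. It amounts to one linear map of the data, so it does not even simplify the convex hull. Nevertheless, it removes the dimension from the exponent of $n$ in the number of components, at the price of logarithmic factors in the spread.

**Summary of contributions.** For every fixed $d$ and arbitrary data, we prove the following.

- For a random radius, the border has $O(n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$ vertices in expectation. This is tight for $k=1$. (§ 3)
- For a random ellipsoidal distance, the largest number of components over all radii is $O(nk^d\log^d\Delta)$ in expectation, where $\Delta$ is the spread. This is our main result. (§ 4)
- In the same model, a deepest point of every component, for all radii, can be listed with high probability in expected time $O(n^2k^d\log^{d+2}\Delta)$. No Voronoi diagram is built. (§ 5)

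## 2 PROBLEM DEFINITION

### 2.1 Data Model

The dataset $\mathcal D\subset[0,1]^d$ consists of $n\ge2$ distinct tuples, and $1\le k\le n$. Its *spread* is the ratio of the largest to the smallest Euclidean distance between tuples. We write $\Delta\ge2$ for an upper bound on the spread. For $b$-bit attribute values, $\log\Delta=O(b)$. A packing argument gives $n=O(\Delta^d)$.

The dimension is fixed. Constants in $O(\cdot)$ and $\lesssim$, and constants named $C$, depend only on $d$. Algorithms run on a real RAM.

### 2.2 Coverage Model

For a positive semidefinite matrix $M$, let $|v|_M=\sqrt{v^TMv}$. We write $|v|$ for the Euclidean norm and $\langle A,B\rangle$ for $\operatorname{tr}(AB)$.

**Definition 1 (Uncovered Region).** Let $r_k(x)$ be the $k$-th smallest of the distances $|x-p|_M$, $p\in\mathcal D$. For $\rho>0$, the uncovered region is
$$\mathcal U_\rho=\{x\in[0,1]^d: r_k(x)>\rho\}.$$
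A *deepest point* of a connected component is a point of it that maximizes $r_k$.

For $M=I$ this is the region defined in [1].

**Definition 2 (Smooth Distance).** Let $\mathcal M_d$ be the set of symmetric $d\times d$ matrices with $I\preceq M\preceq2I$. A random $M\in\mathcal M_d$ is *$\phi$-smooth* if its density is at most $\phi$ times the uniform density.

For example, let $E$ be symmetric, with independent entries uniform in $[-\eta,\eta]$ on and above the diagonal, where $\eta\le1/(3d)$. Then $\frac32(I+E)$ is $O(\eta^{-d(d+1)/2})$-smooth. Up to a common scale, it changes distances by a factor $1\pm O(\eta)$. The dataset is always fixed before the distance is drawn.

### 2.3 Problem Formulation

**Problem 1 (Output Complexity).** Bound the number of vertices and components of $\mathcal U_\rho$.

**Problem 2 (Component Discovery).** Compute a short list that contains a deepest point of each component of $\mathcal U_\rho$, for every $\rho$.

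We reduce general $k$ to $k=1$ by the sampling method of Clarkson and Shor [3]. Throughout, $\mathcal R$ contains each tuple independently with probability $1/(2k)$. For disjoint $X,Y\subseteq\mathcal D$ with $|X|\le j$ and $|Y|<k$,
$$\Pr[X\subseteq\mathcal R,\ Y\cap\mathcal R=\emptyset]\ \ge\ \tfrac12(2k)^{-j}.\tag{1}$$

## 3 THREE DIMENSIONAL COVERAGE

We first fix $M$ and randomize only the radius. A *corner* is a point at distance exactly $\rho$ from $d$ affinely independent tuples, with fewer than $k$ tuples strictly closer. Every vertex that the spheres form on the border of $\mathcal U_\rho$ is a corner.

In three dimensions there can be $\Omega(n^2)$ such vertices for $k=1$ [4]. This happens only at exceptional radii. The argument works in every dimension.

**Theorem 1.** *Let $d\ge2$, and fix $\mathcal D$, $M$ and $\rho_0>0$. If $\rho$ is uniform in $[\rho_0,2\rho_0]$, the expected number of corners is $O(n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$. For $d=3$ this is $O(nk^2)$.*

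*Proof.* After a linear map we may assume $M=I$. First let $k=1$. Tile space by cubes of side $\rho_0$. For a cube $G$, only the $n_G$ tuples within distance $2\rho_0$ of it matter, and $\sum_Gn_G=O(n)$.

Except at finitely many radii, each corner in $G$ lies on an edge of the Voronoi diagram of these tuples. Along an edge, the distance to the nearest tuple is 1-Lipschitz and takes each value at most twice. Hence the number of corners in $G$, integrated over $\rho$, is at most twice the total length of the edges in $G$.

A segment is no longer than the sum of its projections on the axes. So this total length is at most the sum, over the $d$ axes, of the integral of the number of edges crossing a hyperplane orthogonal to that axis.

On such a hyperplane, the diagram is the projection of a polyhedron in $\mathbb R^d$ with at most $n_G$ facets. For almost every such hyperplane, the crossings are distinct vertices of the polyhedron. There are $O(n_G^{\lfloor d/2\rfloor})$ of them by the Upper Bound Theorem [5]. The total length is therefore $O(\rho_0n_G^{\lfloor d/2\rfloor})$. Dividing by $\rho_0$ and summing over $G$ proves the case $k=1$.

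For general $k$, by (1), each corner is a corner of $\mathcal R$ for threshold 1 with probability $\Omega(k^{-d})$. Since $\mathbb E|\mathcal R|^{\lfloor d/2\rfloor}=O((n/k)^{\lfloor d/2\rfloor})$, the theorem follows. □

For $k=1$ the bound is tight, even if $M$ is also random. Take the vertices of a sufficiently small cyclic polytope. Each of its $\Theta(n^{\lfloor d/2\rfloor})$ facets gives an unbounded Voronoi edge, which carries a corner for every $\rho\ge\rho_0$ and every $M\in\mathcal M_d$.

## 4 MULTI-DIMENSIONAL COVERAGE

For $d\ge4$, then, a random distance cannot give the border a near-linear number of vertices. The components behave differently.

**Theorem 2.** *Fix $d$. Let $\mathcal D$ be any dataset of $n$ tuples with spread at most $\Delta$, and let $M$ be $\phi$-smooth.*

*(a) We have*
$$\mathbb E\Big[\max_{\rho>0}\ \#\{\text{components of }\mathcal U_\rho\}\Big]=O(\phi\,nk^d\log^d\Delta).$$

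*(b) A randomized algorithm outputs a list of expected size $O(\phi\,nk^d\log^d\Delta)$ in expected time $O(\phi\,n^2k^d\log^{d+2}\Delta)$. With probability at least $1-1/n$, the list contains a deepest point of every component of $\mathcal U_\rho$, for every $\rho$.*

This section contains the counting argument. The proof is completed in § 5.

### 4.1 Review: Critical Points

To handle the faces of the cube later, we allow additive weights. Let $P\subset\mathbb R^d$ be a set of $n$ *sites*, scaled so that all pairwise distances lie in $[1,\Delta]$. Each site $q$ has a real weight $\omega_q$ that does not depend on $M$. The *power* of $q$ at $y$ is $|q-y|_M^2+\omega_q$. Let $N(y)$ be the set of sites of least power at $y$.

A point $y$ is *critical* if $y\in\operatorname{conv}N(y)$. It is *$\theta$-critical* if its Euclidean distance from $\operatorname{conv}N(y)$ is at most $\theta$.

Small spread alone does not limit the number of critical points. For even $d$, place regular polygons with $2n/d$ vertices on unit circles about the origin in $d/2$ orthogonal planes. Take $M=I$ and zero weights. The centroid of any choice of one vertex per polygon is critical. This classical configuration of Lenz has spread $O(n)$ and $\Omega(n^{d/2})$ critical points.

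**Theorem 3.** *Let $d\ge1$, let $P$ and its weights be as above, and let $M$ be uniform in $\mathcal M_d$. The expected number of critical points is $O(n\log^d\Delta)$. They can all be computed in expected time $O(n^2\log^{d+1}\Delta)$.*

Until § 5.3, $M$ is uniform in $\mathcal M_d$.

### 4.2 Counting Nearly Critical Points

*4.2.1 Overview.* Fix a site $p$. Each configuration of sites around $p$ yields a critical point for some set of matrices, and we want to bound the sum of the volumes of these sets. We translate each set by a matrix that depends on its configuration, and show that the translated sets have small overlap. Translation preserves volume, so this bounds the sum.

For a well-shaped simplex, the right translation is a large multiple of the projection orthogonal to it. A thin simplex appears to have different dimensions at different scales. We therefore use a chain of faces, with one translation for each.

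*4.2.2 Chains and labels.* Fix $\theta>0$ and put $c=2^{-d}/(d+1)$. Consider affinely independent sites $q_0,\dots,q_m\in N(y)$, the simplices $\sigma_j=\operatorname{conv}(q_0,\dots,q_j)$, and points $x_j\in\sigma_j$. Let $\mu_j(q)$ be the barycentric coordinates of $x_j$, extended by zero to all other sites. For $j\ge1$, let $\delta_j$ be the distance from $x_j$ to the relative boundary of $\sigma_j$.

These data form a *chain for $y$ at $q_0$* if
$$|y-x_m|\le\theta,\qquad \mu_j(q_0)\ge c\ \ (j\ge0),\qquad |x_j-x_{j-1}|\le(2/c)\,\delta_j\ \ (j\ge1).$$

**Lemma 4.** *Every $\theta$-critical point has a chain. In every chain, $\mu_{j-1}\le(1+2/c)\mu_j$.*

*Proof.* By Carathéodory's theorem, some $x_m$ within $\theta$ of $y$ lies in a simplex $\sigma_m$ with vertices in $N(y)$. Let $q_0$ be a vertex with coordinate at least $1/(d+1)$.

Suppose $x_j\in\sigma_j$ has been chosen, with $j\ge1$ and $a=\mu_j(q_0)$. Let $h$ be the height of $q_0$ over the opposite facet of $\sigma_j$.

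- If $\delta_j\le ah/2$, let $x_{j-1}$ be a nearest point of the relative boundary. Its $q_0$-coordinate is at least $a-\delta_j/h\ge a/2$.
- Otherwise, move from $x_j$ perpendicularly away from that facet until reaching the relative boundary, and call the result $x_{j-1}$. The $q_0$-coordinate increases, and the distance moved is at most $h<2\delta_j/a$.

In both cases $x_{j-1}$ lies in a facet containing $q_0$, which we take as $\sigma_{j-1}$. The coordinate is halved at most $d$ times, so we obtain a chain.

For the second claim, $\delta_j=0$ forces $x_{j-1}=x_j$. If $\delta_j>0$, the barycentric coordinate of $q$ is nonnegative within distance $\delta_j$ of $x_j$ in $\operatorname{aff}\sigma_j$. Its gradient therefore has length at most $\mu_j(q)/\delta_j$, and the claim follows. □

Fix a site $p$, move the origin to it, and consider chains at $p=0$. Their labels use two constants, $\varepsilon\le1$ and $K\ge1$, which are chosen in Lemma 5.

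*Scales.* Put $\theta_m=\theta$. Let $\theta_{j-1}$ be the least number of the form $2^i\theta$ that is at least $\theta_j+(2/c)\delta_j$. Then
$$|y-x_j|\le\theta_j,\qquad \theta_j\le\theta_{j-1}\le2\theta_j+(4/c)\delta_j.\tag{2}$$

*Positions.* For each scale, fix a grid of cubes of diameter $\varepsilon\theta_j$. Let $G_j$ be a cube of this grid containing $y$.

*Shapes.* Call positive definite matrices $A,B$ *$\kappa$-close* if $A/\kappa\preceq B\preceq\kappa A$. Fix a maximal family $\mathcal N$ of positive definite matrices, no two of which are 2-close. Every positive definite matrix is 2-close to a member of $\mathcal N$. The number of members that are $\kappa$-close to a given matrix is bounded in terms of $\kappa$ and $d$: map that matrix to $I$ by a congruence and use compactness.

For $j\ge1$, put $S_j=\sum_q\mu_j(q)\,qq^T$, and let $T_j\in\mathcal N$ be 2-close to $S_j+\theta_j^2I$.

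A *label* $\ell$ of the chain consists of $m$, the scales, the entry $G_0$ at level 0, and the entries $(G_j,T_j)$ at levels $1,\dots,m$. There are countably many labels. Let $\mathcal A_\ell\subseteq\mathcal M_d$ be the set of matrices for which some chain at $p$ admits the label $\ell$. This set is semialgebraic, hence measurable. We translate it by
$$W_\ell=K\sum_{j=1}^m\theta_j^2\,T_j^{-1}.$$
Each summand satisfies $0\preceq\theta_j^2T_j^{-1}\preceq2I$.

*4.2.3 The translated sets have small overlap.*

**Lemma 5.** *The constants $\varepsilon$ and $K$ can be chosen, depending only on $d$, so that the following holds. Let labels $\ell,\ell'$ have the same $m$, the same scales, and the same entries below level $j$, where $1\le j\le m$. Suppose they come from chains for $(M,y)$ and $(M',y')$, and that*
$$M+W_\ell=M'+W_{\ell'}.$$
*Then $|y'-y|\lesssim\theta_j$, and $T_j$ and $T_j'$ are $O(1)$-close.*

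*Proof.* In this proof, $\theta,x,\mu,\delta,S$ stand for $\theta_j,x_j,\mu_j,\delta_j,S_j$, and primes refer to the second chain. Until $\varepsilon$ and $K$ are fixed, implied constants do not depend on them. Put
$$u=y'-y,\qquad B=\sum_{i\ge j}\theta_i^2T_i^{-1},\qquad B'=\sum_{i\ge j}\theta_i^2(T_i')^{-1},$$
$$t=\theta^2+\langle S,B'\rangle+\langle S',B\rangle .$$
The levels below $j$ cancel, so
$$H:=M'-M=K(B-B').$$
Also $\|H\|\le1$, since $M,M'\in\mathcal M_d$.

We record two facts, which hold for the second chain as well. First, Lemma 4 gives $S\preceq CS_i\preceq2CT_i$ for $i\ge j$. Since $\theta_i\le\theta$,
$$\langle S,B\rangle\lesssim\theta^2.\tag{3}$$
Second, the origin has coordinate at least $c$, so Cauchy–Schwarz gives $xx^T\preceq(1-c)S$. Thus $V=S-xx^T$ satisfies
$$cS\preceq V\preceq S.\tag{4}$$

*Step 1: comparing the nearest sites.* Define
$$R(z)=\big(|z-y'|_{M'}^2-|y'|_{M'}^2\big)-\big(|z-y|_M^2-|y|_M^2\big)=z^THz-2z^THy-2z^TM'u.$$
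The origin belongs to both $N(y)$ and $N(y')$. At a site $q$, each bracket is therefore at least $\omega_0-\omega_q$, with equality when $q$ is in the corresponding set of nearest sites. Hence $R\ge0$ on $N(y)$ and $R\le0$ on $N(y')$.

Let $e=\sum_q\mu(q)R(q)\ge0$. Then
$$\begin{aligned}e&\le\sum_q\mu(q)R(q)-\sum_q\mu'(q)R(q)\\&=\langle V-V',H\rangle+(x-x')^TH(x+x'-2y)+2(x'-x)^TM'u.\end{aligned}$$
By (2), both $|x-x'|$ and $|x+x'-2y|$ are at most $|u|+2\theta$. So the last two terms are $O(|u|^2+\theta^2)$. By (3) and (4),
$$\langle V-V',H\rangle=K\big(\langle V,B\rangle+\langle V',B'\rangle-\langle V,B'\rangle-\langle V',B\rangle\big)\le K(C\theta^2-ct).$$
Consequently
$$e+Kt\ \lesssim\ |u|^2+K\theta^2.\tag{5}$$

Both $y$ and $y'$ lie in $G_{j-1}$, so $|u|\le\varepsilon\theta_{j-1}$. If $\delta\le\theta$, then (2) gives $|u|\lesssim\theta$, and we go directly to Step 5. Otherwise,
$$\theta<\delta\qquad\text{and}\qquad|u|\lesssim\varepsilon\delta.\tag{6}$$
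Let $L$ be the linear span of $\sigma_j$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $L$ and $L^\perp$.

*Step 2: motion across $L$.* The matrix $S$ vanishes on $L^\perp$, so
$$B\succeq\theta^2T_j^{-1}\succeq\tfrac12\theta^2(S+\theta^2I)^{-1}\succeq\tfrac12\Pi^\perp .$$
Hence $|\Pi^\perp x'|^2\le\langle S',\Pi^\perp\rangle\le2t$. Since $\Pi^\perp x=0$, (2) yields
$$|\Pi^\perp u|\le\sqrt{2t}+2\theta\lesssim\sqrt t.\tag{7}$$

*Step 3: motion along $L$.* Let $v\in L$ with $|v|=\delta$. Both $x+v$ and $x-v$ lie in $\sigma_j$. So $v=\sum_q\alpha_q\,q$ with $|\alpha_q|\le\mu(q)$. It follows that $vv^T\preceq S$, and that
$$\Big|\sum_q\alpha_q\,q^THq-2v^THy-2v^TM'u\Big|=\Big|\sum_q\alpha_qR(q)\Big|\le e.$$

Put $J=B+B'\preceq4dI$. For all vectors $a,b$ we have $|a^THb|\le K|a|_J|b|_J$. By (3), $\langle S,J\rangle\lesssim t$. Hence $|v|_J\lesssim\sqrt t$ and $|y|_J\le|x|_J+2\sqrt d\,\theta\lesssim\sqrt t$.

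The first two terms on the left are therefore $O(Kt)$. Using (5),
$$|v^TM'u|\lesssim e+Kt\lesssim|u|^2+K\theta^2.$$
Maximize over $v$, divide by $\delta$, and use (6):
$$|\Pi M'u|\lesssim\varepsilon|u|+K\theta.\tag{8}$$

*Step 4: choosing the constants.* We have
$$|u|^2\le u^TM'u\le|u|\,|\Pi M'u|+2|u|\,|\Pi^\perp u|.$$
By (5), $\sqrt t\lesssim|u|/\sqrt K+\theta$. Together with (7) and (8), this gives
$$|u|\le C\big(\varepsilon+K^{-1/2}\big)|u|+CK\theta.$$
Fix $\varepsilon$ and $K$ so that $C(\varepsilon+K^{-1/2})\le\frac12$. Then $|u|\lesssim\theta$.

*Step 5: the shapes.* Now (5) gives $t\lesssim\theta^2$. Since $\theta^2\langle S',T_j^{-1}\rangle\le t$, we obtain $S'\preceq CT_j$. Also $\theta^2I\preceq2T_j$. Hence $T_j'\preceq2(S'+\theta^2I)\preceq O(1)\,T_j$. The reverse inequality follows by symmetry. □

**Lemma 6.** *For every $\theta>0$, the $\theta$-critical points can be covered by cubes of diameter at most $\theta$ whose expected number is $O(n\log^d(2+\Delta/\theta))$.*

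*Proof.* Fix $p$, $m$, the scales, and a matrix $\Psi$. We count the labels $\ell$ with $\Psi\in\mathcal A_\ell+W_\ell$.

Since $x_0=0$, we have $|y|\le\theta_0$, so there are $O(1)$ choices for $G_0$. Given the entries below level $j$, Lemma 5 leaves $O(1)$ choices for $(G_j,T_j)$. There are at most $d+1$ levels, so there are $O(1)$ labels in total.

All the translated sets lie in the bounded set $\{\Psi: I\preceq\Psi\preceq(2+2dK)I\}$. Therefore
$$\sum_\ell\operatorname{vol}(\mathcal A_\ell)=\sum_\ell\operatorname{vol}(\mathcal A_\ell+W_\ell)=O(1).$$

As $\delta_j\le\Delta$, each of $\theta_0,\dots,\theta_{m-1}$ has $O(\log(2+\Delta/\theta))$ possible values. Summing over the scales, $m$ and $p$, the expected number of labels with $M\in\mathcal A_\ell$ is $O(n\log^d(2+\Delta/\theta))$. By Lemma 4, their cubes $G_m$ cover all $\theta$-critical points. □

### 4.3 Nearly Degenerate Distances

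Lemma 6 does not distinguish critical points closer together than $\theta$. The next lemma will show that $\theta=\Delta^{-C}$ is fine enough.

Call $M$ *$\theta$-degenerate* if there are affinely independent sites $q_0,\dots,q_{m-1}$, a further site $q_m$, and a point $y$ within $\theta$ of $\operatorname{conv}(q_0,\dots,q_{m-1})$ at which all of $q_0,\dots,q_m$ have equal power.

**Lemma 7.** *There is $\gamma=\gamma(d)>0$ such that, for $0<\theta\le1$, the probability that $M$ is $\theta$-degenerate is at most $\Delta^C\theta^\gamma$.*

*Proof.* There are $\Delta^{O(1)}$ choices of the sites, so fix one. Let $\pi$ be its probability, and assume $\pi>0$. Let $h_i$ be the distance from $q_i$ to $\operatorname{aff}(q_0,\dots,q_{i-1})$, and let $v_i=h_1\cdots h_i$. Note that $v_1\ge1$.

*The configuration is not too flat.* We claim that
$$h_i\ge\pi\,v_{i-1}^2/\Delta^{C}\qquad(2\le i\le m).\tag{9}$$
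This is clear if $h_i>1/2$, because $v_{i-1}\le\Delta^d$. Otherwise let $\bar q=\sum_{a<i}\beta_aq_a$, with $\sum_a\beta_a=1$, be the projection of $q_i$ onto the affine hull of its predecessors. Put
$$X=\sum_{a<i}\beta_a(q_a-\bar q)(q_a-\bar q)^T.$$
Then $\sum_a\beta_a|q_a-y|_M^2=|\bar q-y|_M^2+\langle X,M\rangle$. Equality of the powers therefore gives
$$\langle X,M\rangle=\omega_{q_i}-\sum_a\beta_a\omega_{q_a}+O(\Delta h_i).$$
This confines $M$ to a slab, so $\pi\|X\|\lesssim\Delta h_i$.

Some $|\beta_a|$ is at least $1/(d+1)$. Since $|\bar q-q_a|\ge1/2$, some other $|\beta_b|$ is at least $1/(2d\Delta)$. The gradients $g_a,g_b$ of these two barycentric coordinates have length at most $\Delta^d/v_{i-1}$, and $g_a^TXg_b=-\beta_a\beta_b$. Thus $\|X\|\gtrsim v_{i-1}^2/\Delta^{2d+1}$, which proves (9).

Applying (9) at most $d$ times, we obtain $h_m\ge(\pi/\Delta)^{C'}$ for a constant $C'$.

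*One direction of $M$ is tightly constrained.* Let $L$ be the direction space of $\operatorname{aff}(q_0,\dots,q_{m-1})$, and let $\nu\perp L$ be the unit vector from this flat toward $q_m$. Suppose that both $M$ and $M'=M+\lambda\nu\nu^T$ realize the event, with points $y$ and $y'$. Then $|\lambda|\le1$.

The function
$$z\mapsto|z-y'|_{M'}^2-|z-y|_M^2-\lambda\big(\nu\cdot(z-q_0)\big)^2$$
is affine. It takes a common value at $q_0,\dots,q_{m-1}$, and that value minus $\lambda h_m^2$ at $q_m$. So its gradient $g$ is orthogonal to $L$, and $|g|\ge|\lambda|h_m$.

Evaluating the gradient at $y$ gives $g=2M'(y-y')+O(\theta)$. Moreover $y-y'=w+O(\theta)$ for some $w\in L$. From $g\cdot w=0$ we get $|w|\lesssim\theta$, and so $|g|\lesssim\theta$. Hence $|\lambda|\lesssim\theta/h_m$.

By Fubini's theorem, $\pi\lesssim\theta/h_m\le\theta(\Delta/\pi)^{C'}$. Thus $\pi\lesssim\Delta\,\theta^{1/(C'+1)}$. □

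## 5 IDENTIFYING THE UNCOVERED COMPONENTS

### 5.1 Discovering the Critical Points

We search for critical points by subdividing space. Our test for discarding a cell uses Minty's parametrization of a monotone map [6], which in this setting is Edelsbrunner's mixed complex [7].

For $w\in\mathbb R^d$, let $y(w)$ minimize the strongly convex function
$$y\mapsto\max_{q\in P}\Big(q^TMy-\tfrac12|q|_M^2-\tfrac12\omega_q\Big)+\tfrac12|y-2w|_M^2,$$
and put $x(w)=2w-y(w)$. The maximum is attained exactly on $N(y)$. By the optimality condition, $(y(w),x(w))$ is the unique pair with
$$x\in\operatorname{conv}N(y),\qquad x+y=2w.\tag{10}$$
In particular, $w$ is critical exactly when $y(w)=x(w)$.

Subgradients of a convex function are monotone, so any two such pairs satisfy $(y-y')^TM(x-x')\ge0$. Hence
$$\big|(y-x)-(y'-x')\big|_M\le2|w-w'|_M.\tag{11}$$

Computing $y(w)$ is a convex quadratic program with $n$ constraints and $d+1$ variables. Such programs, like linear programs in fixed dimension, can be solved in $O(n)$ expected time [8].

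Call a cube of side $s$ *live* if $|y(w)-x(w)|\le3\sqrt d\,s$ at each of its vertices $w$. By (11), every cube containing a critical point is live. Call a cube *simple* if $N(y(w))$ is the same set $\tau$ at all its vertices.

**Algorithm 1** CRITICAL-MD

```
1: function IDENTIFY(G)        // first call: a smallest cube enclosing P
2:     compute y(w), x(w) and N(y(w)) at every vertex w of G
3:     if G is not live then return
4:     if G is simple, with common set τ, then
5:         z ← the point of aff τ at which all sites of τ have equal power
6:         if z is critical then output z
7:     else
8:         for each of the 2^d half-size subcubes G' of G do IDENTIFY(G')
```

Repeated outputs are removed at the end.

**Lemma 8.** *(a) A simple cube contains no critical point other than, possibly, the point $z$ of line 5. (b) If a live cube of side $s$ is not simple, then $M$ is $O(s)$-degenerate.*

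*Proof.* (a) The pairs $(y,x)$ with $\tau\subseteq N(y)$ and $x\in\operatorname{conv}\tau$ form a convex set. By uniqueness in (10), this set contains $(y(w),x(w))$ for every $w$ in the cube. So a critical point in the cube lies in $\operatorname{aff}\tau$, and all sites of $\tau$ have equal power there. The points of equal power form a flat that is $M$-orthogonal and complementary to $\operatorname{aff}\tau$. This flat meets $\operatorname{aff}\tau$ only in $z$.

(b) By (11), $y(\cdot)$ and $x(\cdot)$ are continuous. So $N(y(w))\subseteq N(y(w^*))$ for all $w$ sufficiently near any given $w^*$. Since $N(y(\cdot))$ is not constant on the cube, it is not locally constant at some $w^*$ in the cube. Thus there are points $w_i\to w^*$ at which it equals a fixed proper subset $\tau$ of $N(y(w^*))$.

Passing to the limit gives $x(w^*)\in\operatorname{conv}\tau$. Liveness and (11) give $|y(w^*)-x(w^*)|\lesssim s$. Now take an affinely independent subset of $\tau$ whose hull contains $x(w^*)$, together with any site of $N(y(w^*))\setminus\tau$. □

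### 5.2 Complexity Analysis

*Proof of Theorem 3.* Consider a fixed grid of side $s$. Each live cube lies within $O(s)$ of a $3\sqrt d\,s$-critical point. By Lemma 6,
$$\mathbb E[\#\text{live cubes}]\lesssim n\log^d(2+\Delta/s).\tag{12}$$

There is also a deterministic bound. An $O(s)$-critical point lies within $O(s)$ of the equal-power point in $\operatorname{aff}\tau$, for some affinely independent $\tau\subseteq P$. So there are always $O(n^{d+1})$ live cubes and $O(n^{d+1})$ critical points. By Lemmas 7 and 8(b), for $s$ below a small constant,
$$\mathbb E[\#\text{live cubes that are not simple}]\le\Delta^{C}s^\gamma.\tag{13}$$

Take $s^*=\Delta^{-C'}$ with $C'$ large. With probability at least $1-n^{-d-1}$, every live cube of side $s^*$ is simple, and so contains at most one critical point. The remaining event contributes $O(1)$ to the expectation. Now (12) bounds the expected number of critical points by $O(n\log^d\Delta)$.

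All critical points lie in $\operatorname{conv}P$, so Algorithm 1 is correct by Lemma 8(a). It splits only live cubes that are not simple. Apply (12) to the $O(\log\Delta)$ levels with $s\ge s^*$, and sum (13) over the deeper levels. The expected number of visited cubes is $O(n\log^{d+1}\Delta)$, and each takes $O(n)$ expected time. □

### 5.3 Reporting the Components

*Proof of Theorem 2.* Let $F$ be a face of $[0,1]^d$, possibly the whole cube. Call $x\in F$ a *witness for $F$* if it lies in the convex hull of the $M$-orthogonal projections onto $\operatorname{aff}F$ of the tuples at distance exactly $r_k(x)$ from $x$. This definition does not involve $\rho$.

*Deepest points are witnesses.* A component of $\mathcal U_\rho$ is relatively open in the cube, and $r_k=\rho$ on its relative boundary. So it has a deepest point $x$, which is a local maximum of $r_k$ on the cube. Let $F$ be the face with $x$ in its relative interior.

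Suppose $x$ is not a witness for $F$. By separation, a small move within $F$ increases the distance to every tuple at distance $r_k(x)$. Fewer than $k$ tuples are strictly closer, so the move increases $r_k$, a contradiction.

It therefore suffices to count and list the witnesses. The $2^d$ vertices of the cube are trivial, so fix a face $F$ of dimension $f\ge1$.

*Reduction to Theorem 3.* Rescale so that the closest pair of $\mathcal D$ has distance 1. Write points as $(u,h)\in\mathbb R^f\times\mathbb R^{d-f}$, with $\operatorname{aff}F=\{h=0\}$, and write
$$M=\begin{pmatrix}A&AZ\\Z^TA&\Gamma+Z^TAZ\end{pmatrix}.$$
Then
$$|(u,h)-(y,0)|_M^2=|u+Zh-y|_A^2+h^T\Gamma h.$$
For fixed $Z$ and $\Gamma$, the tuples thus become sites $u+Zh\in\mathbb R^f$ with weights $h^T\Gamma h$. Neither the sites nor the weights depend on $A$. When $f=d$, we simply have $A=M$.

Here $A\in\mathcal M_f$, the pair $(Z,\Gamma)$ ranges over a bounded set, and the change of variables has Jacobian $(\det A)^{d-f}=O(1)$. So the expectation of any nonnegative quantity is at most $O(\phi)$ times the integral over $(Z,\Gamma)$ of its mean over uniform $A\in\mathcal M_f$.

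The sites have diameter $O(\Delta)$. Let $b(Z)$ be their least pairwise distance. Suppose two tuples differ by $(u,h)$, and $|u+Zh|<\eta\le1/2$. Then $|h|\gtrsim1$, so $Z$ lies in a slab of width $O(\eta)$. Hence $\operatorname{vol}\{Z:b(Z)<\eta\}\lesssim n^2\eta$. Since $\log n\lesssim\log\Delta$, for $j\le d+1$ we get
$$\int\log^j\big(2+\Delta/b(Z)\big)\,dZ\lesssim\log^j\Delta.$$

Apply Theorem 3 to the sites of a fixed sample $\mathcal R$. In expectation over $M$, they have $O(\phi|\mathcal R|\log^d\Delta)$ critical points, and these are found in time $O(\phi|\mathcal R|^2\log^{d+1}\Delta)$.

*Counting.* By Carathéodory's theorem, at most $d+1$ tuples certify a witness, and fewer than $k$ tuples are strictly closer to it. By (1), each witness is a critical point for $\mathcal R$ with probability $\Omega(k^{-d-1})$. Since $\mathbb E|\mathcal R|=n/(2k)$, the expected number of witnesses is $O(\phi\,nk^d\log^d\Delta)$. This proves (a).

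*Listing.* Run Algorithm 1 on every face for $O(k^{d+1}\log n)$ independent samples. Test each output in $O(n)$ expected time, by selection and linear programming, and keep the distinct witnesses. A witness is determined by its face and its certifying tuples, so there are only $O(n^{d+1})$ witnesses. All of them are therefore found with probability at least $1-1/n$.

As $\mathbb E|\mathcal R|^2\le n\,\mathbb E|\mathcal R|=n^2/(2k)$, one sample costs $O(\phi\,(n^2/k)\log^{d+1}\Delta)$ expected time, including the tests. This proves (b). □

Store each witness $x$ with its value $r_k(x)$. For any radius chosen later, the witnesses with $r_k(x)>\rho$ are all uncovered, and together they meet every component. The user can thus tune $\rho$ without returning to the data.

## 6 RELATED WORK

Coverage for continuous attributes, and the question of its output complexity, come from [1]. The expression in Theorem 1 appears there as a bound on the number of higher-order Voronoi cells. As a worst-case bound on the border it fails for $d=3$, by [4]. Theorem 1 shows that it holds on average over the radius.

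The closest work to our main theorem is that of Edelsbrunner and Pach [2], who determined the worst-case order of every Betti number of a union of congruent balls. Edelsbrunner, Kahle and Kanazawa [9] showed that only linearly many holes persist through a fixed interval of radii. Theorem 2 counts all components, however short-lived. Erickson [10] bounded three-dimensional Delaunay triangulations by $O(\Delta^3)$, which is linear only for very dense data.

Linear expected bounds are known for random data, both for Voronoi diagrams [11] and for critical points [12]. Other results give each object an independent random radius [13] or, as in smoothed analysis [14], perturb each input independently. These models use a number of random parameters that grows with $n$. Alon, Bucić and Sauermann [15] proved near-linear bounds on unit distances for typical norms, where the norm ranges over an infinite-dimensional family. We know of no earlier near-linear bound on components or critical points for arbitrary data under one random linear map.

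Our translation argument resembles, in spirit, the injection in Ta-Shma's proof of the isolation lemma [16]. The proof of Theorem 1 combines standard tools from integral geometry with [3] and [5].

## 7 EXTENSIONS AND FUTURE WORK

*Dependence on the spread:* Disjoint copies of one configuration with a hole give $\Omega(n)$ components. For fixed $k$, $\phi$ and polynomial spread, Theorem 2(a) is therefore tight up to logarithmic factors. We do not know whether these factors are necessary.

*Attribute weights:* The translations $W_\ell$ have off-diagonal entries, so our proof needs a full random matrix. It does not cover a random diagonal matrix, which would only reweight the attributes.

*Faster and fuller reports:* For fixed $k$, $\phi$ and polynomial spread, our running time improves on the worst-case cost $n^{\lceil d/2\rceil}$ of a Voronoi diagram when $d\ge5$. Near-linear time remains open. The list may contain several witnesses from one component, and the algorithm does not group them. The constants grow rapidly with $d$.

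## 8 CONCLUSION

For a prescribed distance, the number of components of the uncovered region can grow as $n^{\lceil d/2\rceil}$. We showed that, in fixed dimension and for a fixed threshold, no dataset of polynomial spread behaves this way under a randomly chosen ellipsoidal distance. The expected number of components is then near-linear at all radii simultaneously, and a deepest point of each can be found in near-quadratic expected time.
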